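# Self-Interested Rule-of-Thumb Learning in Social Networks: A Three-Fifths Law

Claude

*Autonomous unpublished manuscript*

***Abstract*— Agents in a strongly connected network track a random walk by averaging their neighbors' beliefs with equally noisy private signals. We ask how accurate they are when each picks his constant signal weight to minimize his own long-run mean square error, and which network serves them best. Let $q$ be the innovation variance, in units of the noise variance. As $q\to0$, an isolated agent has error of order $q^{1/2}$, and a planner who sets all weights can reach order $q^{2/3}$. We prove that pure Nash equilibria exist. In every equilibrium on every network, the largest error is at least $(1-o(1))q^{3/5}$ and the influence-weighted average error is at least $q^{3/5}/5$. A group of about $1.5q^{-1/5}$ agents has an equilibrium within 15% of the first bound, and both bounds and this equilibrium persist when agents choose all of their nonnegative weights. For self-weights bounded away from zero, we also bound the largest equilibrium error above and below by the return probabilities of the network's random walk. In particular, a large ring is optimal up to a logarithmic factor, while a large complete network improves on isolation by at most a constant factor.**

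## I. Introduction

A person who follows a changing situation has to decide how far to rely on his own observations. They keep him up to date, but they are noisy. The opinions of his neighbors are less noisy, but they stay current only if somebody attends to new evidence.

Acemoglu, Nedić and Ozdaglar [1] model this setting with a state that follows a random walk and agents who use a linear rule of thumb. With unit noise variance, innovation variance $q$ and a common signal weight $\alpha$, they bound every agent's long-run mean square error by $(\alpha^2+q)/\alpha$, regardless of the network. They read their results as evidence that modest rationality is enough for information to be exchanged efficiently. The signal weight, however, is handed to the agents from outside.

We ask what happens when each agent sets this weight for himself, and which network is best for such agents. Write $V^*$ for the largest of the agents' errors. We give three results.

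First, each agent's error is convex in his own signal weight, so pure equilibria exist on every strongly connected network with positive self-weights.

Second, the best error that self-interested agents can reach is of order $q^{3/5}$. If all self-weights are at least $\eta$, every equilibrium satisfies
$$\frac{q^{3/5}}{\sqrt{1+2q^{1/5}}}\ \le\ V^*\ \le\ \sqrt{2q}+\frac{2q}{\eta}.$$
The network may be directed and of any size. The influence-weighted average error is also at least $q^{3/5}/5$. For small $q$, a complete network of about $1.5q^{-1/5}$ agents has an equilibrium with $V^*\le1.143\,q^{3/5}$. No agent in that equilibrium can gain even by changing all of his nonnegative weights.

Third, the value of a network is governed by its echoes. Let $r_i(t)$ be the probability that the random walk defined by the trust weights, started at $i$, is at $i$ after $t$ steps. Define $T_i$ as the least positive integer $T$ such that
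$$qT^2\sum_{t<T}r_i(t)\ \ge\ \sum_{t<T}r_i(t)^2. \tag{1}$$
For fixed $\eta$, every equilibrium has $V^*$ between constant multiples of $q\min_iT_i$ and $q\max_iT_i$. This determines the order of $V^*$ on all vertex-transitive networks. On a large ring it is $q^{3/5}\log^{2/5}(1/q)$. On a large complete network it is $q^{1/2}$, although a planner could achieve $q^{2/3}$ there.

The intuition is that an agent bears the noise of his signal at once, and recovers its lasting value only to the extent that the network repeats it back to him. Small groups and rings do this. In a large, well-connected society his information disperses, and he prefers to free ride. A network with strong echoes, however, averages over few people.

The closest work in spirit is that of Banerjee and Compte [2], from whom we take the idea of a Nash equilibrium in stationary learning rules. They consider a fixed state, one signal per agent and transmission errors, and find that private information receives too little weight. Como, Fagnani and Proskurnikov [4] study a related game with a fixed state and exact communication, whose equilibria without stubborn agents are efficient. The underlying externality is familiar from Vives [12].

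For a moving state, Carli et al. [3] optimize the weights centrally. Shahrampour, Rakhlin and Jadbabaie [11] compute the error of the rule in [1] for symmetric networks and a common signal weight. Frongillo, Schoenebeck and Tamuz [6] derive the steady state of fixed linear rules and show that myopic best responses can be inefficient. Dasaratha, Golub and Hak [5] study short-lived Bayesian agents and show that identical signal precisions can obstruct aggregation on networks with symmetric neighborhoods. The optimizing agents of [5], [6] disregard their own effect on what they will hear later, which is the incentive that drives our results.

Huang, Strack and Tamuz [7] bound equilibrium learning on all networks for a fixed state and discrete actions. There the gain in learning speed over isolation is bounded, whereas the gain in accuracy here can grow like $q^{-1/10}$. Advantages of sparse networks [13] and of small groups [8] have been found through other mechanisms. We know of no earlier bound over all networks, or identification of the best networks, for the game studied here.

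Section II defines the game, Section III contains the results and proofs, and Section IV concludes.

We write $[M]_{ij}$ for a matrix entry, $M'$ for the transpose and $\mathbf 1$ for the vector of ones. A star denotes a maximum over agents, as in $\alpha^*=\max_i\alpha_i$. Sums over time start at $0$. The relation $f\asymp g$ means that $f/g$ lies between two positive constants.

## II. Model

There are $m\ge2$ agents. As in [1], the state and the private signals are
$$\theta(k+1)=\theta(k)+\nu(k),\qquad s_i(k)=\theta(k)+\nu_i(k).$$
The network is a matrix $A=[a_{ij}]$, where $a_{ij}$ is the trust of agent $i$ in agent $j$. Beliefs follow the constant weight rule
$$x_i(k+1)=\sum_{j=1}^m a_{ij}x_j(k)+\alpha_i\big(s_i(k)-x_i(k)\big). \tag{2}$$

Agent $i$ chooses his signal weight $\alpha_i\in[0,a_{ii}]$ once and for all. The upper limit, which is also imposed in [1], makes (2) a convex combination. His cost is
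$$V_i=\limsup_{k\to\infty}E\big[(x_i(k)-\theta(k))^2\big].$$
An *equilibrium* is a pure Nash equilibrium of this game.

We also consider the *extended game*. There each agent chooses all the coefficients of a fixed convex combination of his signal, his own belief and the beliefs of a given set of neighbors.

## III. Accuracy of Equilibrium Beliefs

The following assumptions are in force throughout.

**Assumption 1 (Trust).** *The matrix $A$ is row stochastic and irreducible, and $a_{ii}\ge\eta>0$ for all $i$.*

**Assumption 2 (Noise).** *The variables $\nu(k)$ and $\nu_i(k)$ have mean zero, with $E[\nu(k)^2]=q>0$ and $E[\nu_i(k)^2]=1$. They are uncorrelated with each other and with the initial errors, which have finite second moments.*

Let $D=\operatorname{diag}(\alpha_1,\dots,\alpha_m)$ and $M=A-D$. The errors $e(k)=x(k)-\theta(k)\mathbf 1$ satisfy
$$e_i(k+1)=[Me(k)]_i+\alpha_i\nu_i(k)-\nu(k).$$
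If $D=0$, all costs are infinite. Otherwise $M$ has spectral radius less than one, and $E[e(k)e(k)']$ converges to
$$\Sigma=\sum_tM^t(q\mathbf 1\mathbf 1'+D^2)(M')^t.$$
We assume $D\ne0$ from now on, and put
$$F_i(t)=[M^t\mathbf 1]_i,\qquad p_i(t)=[M^t]_{ii},\qquad h_i=\sum_tp_i(t)^2\ge1.$$
Then $V_i=L_i+N_i$ is the sum of a lag term and a noise term,
$$L_i=q\sum_tF_i(t)^2,\qquad N_i=\sum_j\alpha_j^2\sum_t[M^t]_{ij}^2.$$
We set $\lambda=L^*/q\ge1$.

These quantities describe a walk $Z$ that traces a belief back to its source. From $j$, the walk moves to $l$ with probability $[M]_{jl}$ and stops with probability $\alpha_j$. Let $\tau$ be the number of moves it makes, so that $F_i(t)=P_i(\tau\ge t)$. Let $(\tilde Z,\tilde\tau)$ be an independent copy with the same starting point. Let $\rho_j$ be the first time $t\le\min(\tau,\tilde\tau)$ at which both walks are at $j$, with $\rho_j=\infty$ if there is none.

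**Lemma 1.** *For all $i,j$ and $t$:*

(a) $L_i\ge q/(2\alpha^*)$ *and* $F_i(t)^2\le\lambda/(t+1)$.

(b) *If $L_i=L^*$, then $F_i(t)^2\ge1-t/\lambda$.*

(c) $\sum_t[M^t]_{ij}^2=P_i(\rho_j<\infty)\,h_j$.

*Proof:* Part (a) holds because $F_i$ is nonincreasing and $F_i(t)\ge(1-\alpha^*)^t$. For (b), the Cauchy–Schwarz inequality gives
$$F_i(t+s)^2\le F_i(t)\sum_j[M^t]_{ij}F_j(s)^2. \tag{3}$$
Summing over $s$ yields $\lambda-t\le\lambda F_i(t)^2$. In (c), the left side is the expected number of simultaneous visits to $j$, so the strong Markov property at $\rho_j$ gives the claim. ■

The incentives of agent $i$ depend on the autocovariance of his error,
$$c_i(u)=[M^u\Sigma]_{ii}=q\sum_tF_i(t)F_i(t+u)+\sum_j\alpha_j^2\sum_t[M^t]_{ij}[M^{t+u}]_{ij}. \tag{4}$$
The entries of $\Sigma$ lie in $[0,V^*]$, and $F_i$ is nonincreasing. Hence
$$p_i(t)c_i(1)\le c_i(t+1)\le F_i(t+1)V^*,\qquad c_i(u)\ge L_i-qu. \tag{5}$$

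**Lemma 2.** *The cost $V_i$ is convex in $\alpha_i$, and*
$$\frac12\frac{\partial V_i}{\partial\alpha_i}=\alpha_ih_i-\sum_tp_i(t)c_i(t+1).$$
*If this derivative is nonnegative, then $\alpha_i\ge c_i(1)$.*

*Proof:* The quantity $V_i-\alpha_i^2h_i$ is a power series in $a_{ii}-\alpha_i\ge0$ with nonnegative coefficients, so it is convex.

Let $R$ be the probability that two walks started at $i$ are simultaneously at $i$ at some positive time. Summing over pairs of paths shows that $R$ is a power series of the same kind. By renewal, $h_i=1/(1-R)$, so $1/h_i$ is positive and concave in $\alpha_i$. The function $x^2/y$ is jointly convex and nonincreasing in $y>0$. Therefore $\alpha_i^2h_i$ is convex.

Let $E_i$ be the matrix whose only nonzero entry is a one in position $(i,i)$. Differentiating $\Sigma=M\Sigma M'+q\mathbf 1\mathbf 1'+D^2$ with respect to $\alpha_i$ gives
$$\dot\Sigma=M\dot\Sigma M'+2\alpha_iE_i-E_i\Sigma M'-M\Sigma E_i.$$
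Iterating this equation and taking the $(i,i)$ entry proves the formula. The last claim follows from the first inequality in (5). ■

**Proposition 1.** *An equilibrium exists. In every equilibrium and for every $i$, we have $\alpha_i>0$ and*
$$\alpha_ih_i\le\sum_tp_i(t)c_i(t+1), \tag{6}$$
*with equality if $\alpha_i<a_{ii}$.*

*Proof:* By (4), $c_i(1)\ge q(1-\alpha_i)$. Lemma 2 therefore shows that $\partial V_i/\partial\alpha_i<0$ whenever $\alpha_i<q/(1+q)$.

Fix $0<\epsilon<\min\{\eta,q/(1+q)\}$ and restrict agent $i$ to $[\epsilon,a_{ii}]$. A game has a pure equilibrium if its strategy sets are compact and convex and its costs are continuous and convex in the player's own strategy [10]. In such an equilibrium no agent chooses $\epsilon$. By convexity it is then an equilibrium of the original game.

The profile $D=0$ is not an equilibrium, since any deviation has finite cost. The remaining claims are the first-order conditions. ■

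We can now bound the errors on all networks at once. Let $\pi$ be the influence vector, that is, the probability vector with $\pi'A=\pi'$. It is uniform when $A$ is symmetric.

**Proposition 2.** *Every equilibrium satisfies:*

(a) *(Largest error)* $V^*\ge q^{3/5}\big/\sqrt{1+2q^{1/5}}$.

(b) *(Average error)* $\sum_i\pi_iV_i\ge q^{3/5}/5$.

(c) *(Upper bound)* $V^*\le2L^*\le\sqrt{2q}+2q/\eta$.

*Proof:* (a) Use (5) in (6), separate the term $t=0$, and apply the Cauchy–Schwarz inequality to the rest:
$$\alpha_ih_i\le V^*\Big(1+\sqrt{(h_i-1)V^*/q}\Big).$$
Since $h_i\ge1$ and $\sqrt{h_i-1}\le h_i/2$, we get $2\alpha^*\le V^*(2+\sqrt{V^*/q})$. Lemma 1(a) then gives
$$q\le(V^*)^2\big(2+\sqrt{V^*/q}\big).$$
If $V^*>q^{3/5}$, there is nothing to prove. Otherwise the last factor is at most $2+q^{-1/5}$, and (a) follows.

(b) Put $\beta_i=\alpha_i\sqrt{h_i}$, and let $\|\cdot\|$ be the $\ell^2$ norm over $u\ge1$. By (6), $\beta_i\le\|c_i\|$. We bound the two parts of (4) separately.

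The autocorrelation of a summable sequence $f$ is even. By Young's inequality, its norm over $u\ge1$ is thus at most $\|f\|_1\|f\|_2/\sqrt2$. With Lemma 1(c), this bounds the norm of the noise part by
$$\frac1{\sqrt2}\sum_j[(I-M)^{-1}]_{ij}\,\alpha_j\beta_j.$$
By the triangle and Cauchy–Schwarz inequalities, the norm of the lag part is at most
$$\begin{aligned}
q\sum_sF_i(s)\Big(\sum_{t>s}F_i(t)^2\Big)^{1/2}
&\le q\Big(\sum_s\sqrt{s+1}\,F_i(s)^2\Big)^{1/2}\Big(\sum_tF_i(t)^2\sum_{s<t}\frac1{\sqrt{s+1}}\Big)^{1/2}\\
&\le\sqrt2\,q\sum_t\sqrt{t+1}\,F_i(t)^2.
\end{aligned}$$

Multiply the resulting bound on $\beta_i$ by $\pi_i\alpha_i$ and sum over $i$. Since $\pi'D(I-M)^{-1}=\pi'$, the noise part can be absorbed into the left side. With $\psi(t)=\sum_i\pi_i\alpha_iF_i(t)^2$, we obtain
$$\Big(1-\frac1{\sqrt2}\Big)\sum_i\pi_i\alpha_i\beta_i\le\sqrt2\,q\sum_t\sqrt{t+1}\,\psi(t). \tag{7}$$

Let $\phi(t)=\sum_i\pi_iF_i(t)^2$, $\bar\lambda=\sum_t\phi(t)$ and $\bar\alpha=\sum_i\pi_i\alpha_i$. From (3) and $\pi'M=\pi'-\pi'D$ we have $\phi(t+1)\le\phi(t)-\psi(t)$, so $\sum_{s\ge t}\psi(s)\le\phi(t)$. Consequently
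$$\sum_t\psi(t)\le1,\qquad\sum_t(t+1)\psi(t)\le\bar\lambda,$$
and the sum on the right of (7) is at most $\bar\lambda^{1/2}$. The sum on the left is at least $\bar\alpha^2$, because $\beta_i\ge\alpha_i$. Hence $\bar\alpha^2\le5q\bar\lambda^{1/2}$.

On the other hand, $\sum_i\pi_iF_i(t)$ starts at $1$ and falls by at most $\bar\alpha$ per step. Thus $\phi(t)\ge(1-t\bar\alpha)_+^2$ and $\bar\lambda\ge1/(3\bar\alpha)$. Eliminating $\bar\alpha$ gives $\bar\lambda\ge(45q)^{-2/5}$. Since $\sum_i\pi_iV_i\ge q\bar\lambda$ and $45^{2/5}<5$, part (b) follows.

(c) By (5) and (6),
$$\alpha_j^2h_j\le V^*\sum_t\alpha_jp_j(t)F_j(t+1)=V^*P_j(Z_\tau=j,\ \tilde\tau>\tau).$$
Lemma 1(c) and the strong Markov property give
$$N_i\le V^*\sum_jP_i(\rho_j<\infty,\ Z_\tau=j,\ \tilde\tau>\tau)\le V^*P_i(\tilde\tau>\tau)\le\frac{V^*}2.$$
Here we used that the events are disjoint and that the two walks are exchangeable. Hence $V^*\le2L^*$.

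Choose $i$ with $L_i=L^*$. Lemma 1(b) with $t=1$ gives
$$\alpha_i\le1-\sqrt{1-1/\lambda}=\frac1{\lambda+\sqrt{\lambda(\lambda-1)}}. \tag{8}$$
If $\alpha_i=a_{ii}$, then $\lambda\le1/\eta$. Otherwise Lemma 2 and (5) give $\alpha_i\ge q(\lambda-1)$. Together with (8), this yields $2q(\lambda-1)^2\le1$, that is, $L^*\le q+\sqrt{q/2}$. Either case implies (c). ■

Parts (a) and (b) also hold for every pure equilibrium of the extended game, with $A=M+D$ and $\pi$ any stationary distribution of $A$. Their proofs use only (6) and the stability of $M$. Stability holds because each agent can secure a finite cost by copying his signal, which forces $F_i(t)\to0$. Inequality (6) is trivial if $\alpha_i=0$. If $\alpha_i>0$, it holds because the agent is free to move weight from his signal to his own belief.

We next determine where a given network lies between these bounds. With $r_i(t)=[A^t]_{ii}$, define for positive integers $T$
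$$G_i(T)=\sum_{t<T}r_i(t),\qquad H_i(T)=\sum_{t<T}r_i(t)^2,\qquad\Phi_i(T)=\frac{qT^2G_i(T)}{H_i(T)}.$$
By (1), $T_i$ is the least $T$ with $\Phi_i(T)\ge1$. In particular, $T_i\le\lceil q^{-1/2}\rceil$.

**Lemma 3.** *The function $H_i$ is subadditive. For $S\le T$,*
$$H_i(T)\le\frac{2T}SH_i(S),\qquad\Phi_i(T)\ge\frac T{2S}\Phi_i(S). \tag{9}$$
*Moreover,*
$$F_i(T-1)G_i(T)\le\sum_{t<T}p_i(t),\qquad(1-F_i(T))\sum_tp_i(t)\le G_i(T), \tag{10}$$
$$F_i(T-1)^2H_i(T)\le h_i,\qquad(1-F_i(T)^2)h_i\le H_i(T). \tag{11}$$

*Proof:* For any Markov chain, the expected number of visits to a state within a given horizon is largest when the chain starts there. Applied to two independent $A$-walks and the state $(i,i)$, this gives subadditivity. Then (9) follows from $\lceil T/S\rceil\le2T/S$ and the monotonicity of $G_i$ and $H_i$.

Extend $Z$ to an $A$-walk by letting it stay in place at the step where it would stop, and continue according to $A$ afterwards. The extension adds visits to $i$ before time $T$ only if $\tau<T-1$. It therefore adds at most $(1-F_i(T-1))G_i(T)$ visits in expectation, which proves the first part of (10). Likewise, the expected number of visits of $Z$ to $i$ from time $T$ onward is at most $F_i(T)\sum_tp_i(t)$, which proves the second part.

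The same two arguments applied to the pair of walks, whose survival probability is $F_i(t)^2$, give (11). ■

**Proposition 3.** *Every equilibrium satisfies*
$$\frac q{160}\min_iT_i\ \le\ V^*\ \le\ \max\Big\{256\,q\max_iT_i,\ \frac{2q}\eta\Big\}.$$

*Proof:* For the lower bound, choose $j$ with $\alpha_j=\alpha^*$. Set $T=\lceil4\lambda\rceil$ and $S=\lceil1/(2\alpha^*)\rceil$. Lemma 1(a) gives $S\le T$ and $F_j(T)\le1/2$, and Proposition 2(c) gives $V^*\le qT/2$. By (5), (6) and (10),
$$\alpha^*h_j\le V^*\sum_tp_j(t)\le qT\,G_j(T).$$
Also $F_j(S-1)\ge1-(S-1)\alpha^*\ge1/2$, so (11) and (9) give
$$\alpha^*h_j\ge\frac{\alpha^*H_j(S)}4\ge\frac{H_j(T)}{16T}.$$
Thus $\Phi_j(T)\ge1/16$. By (9), $T_j\le32T\le160\lambda\le160V^*/q$.

For the upper bound, recall that $V^*\le2q\lambda$, and choose $i$ with $L_i=L^*$. By (8), $\alpha_i\le1/\lambda$. The claim is immediate if $\alpha_i=a_{ii}$ or $\lambda<2$.

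Otherwise put $S=\lfloor\lambda/2\rfloor$, so that $2S\le\lambda\le4S$. Lemma 1(b) gives $F_i(S-1)\ge1/2$, and (5) gives $c_i(t+1)\ge q\lambda/2$ for $t<S$. Equality holds in (6), so (10) yields
$$\frac{h_i}\lambda\ge\alpha_ih_i\ge\frac{q\lambda}4G_i(S).$$
By Lemma 1(a), $F_i(8S)^2\le1/2$. Hence $h_i\le2H_i(8S)\le16H_i(S)$. Combining the two estimates gives $\Phi_i(S)\le16$. By (9), this forces $S\le32T_i$, so $V^*\le8qS\le256\,qT_i$. ■

**Corollary 1.** *Let $q\le1/2$. Parts (a) and (b) hold for every equilibrium.*

(a) *(Complete network) If $A=\frac12(I+\mathbf 1\mathbf 1'/m)$, then*
$$V^*\asymp\begin{cases}(q/m)^{1/2},&m\le q^{-1/5},\\ q^{2/3}m^{1/3},&q^{-1/5}\le m\le q^{-1/2},\\ q^{1/2},&m\ge q^{-1/2}.\end{cases}$$

(b) *(Rings and grids) Let $A$ be the simple random walk with holding probability $1/2$ on a $d$-dimensional torus of side at least $3q^{-1/2}$. With constants depending on $d$,*
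$$V^*\asymp\begin{cases}q^{3/5}\log^{2/5}(1/q),&d=1,\\ (q/\log(1/q))^{1/2},&d=2,\\ q^{1/2},&d\ge3.\end{cases}$$

(c) *(Price of anarchy) Fix $\eta\le1/2$. The supremum, over networks and their equilibria, of the ratio of $V^*$ to its minimum over all signal weights is of order $q^{-1/6}$.*

*Proof:* By (9), $\Phi_i(T)\asymp1$ implies $T_i\asymp T$. In (a) and (b), Proposition 3 gives $V^*\asymp qT_i$.

In (a), $r_i(t)=1/m+(1-1/m)2^{-t}$, so
$$\Phi_i(T)\asymp qT^2\,\frac{1+T/m}{1+T/m^2}.$$
The three cases correspond to $T_i\asymp(qm)^{-1/2}$, $(m/q)^{1/3}$ and $q^{-1/2}$.

In (b), the walk cannot wrap around the torus by time $\lceil q^{-1/2}\rceil$, so $T_i$ may be computed on $\mathbb Z^d$. There $r_i(t)\asymp(t+1)^{-d/2}$ by the local central limit theorem [9]. The ratio $G_i(T)/H_i(T)$ is therefore of order $\sqrt T/\log(2T)$, $\log(2T)$ and $1$ in the three cases.

For (c), any signal weights give $V^*\ge q/(2\alpha^*)+(\alpha^*)^2\ge q^{2/3}$. By Proposition 2(c), the ratio is $O(q^{-1/6})$. On the network in (a), a common weight $\alpha$ gives
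$$V_i=\frac{q+\alpha^2/m}{\alpha(2-\alpha)}+\frac{(1-1/m)\alpha^2}{1-(1/2-\alpha)^2}.$$
For $m\ge q^{-1/2}$ and $\alpha=q^{1/3}/2$ this is $O(q^{2/3})$, whereas equilibria have $V^*\asymp q^{1/2}$. ■

Part (a) shows that the exponent $3/5$ is attained. Our last result shows that the constant in Proposition 2(a) is nearly attained too, even in the extended game.

**Proposition 4.** *Let $m=1+\lceil\frac32q^{-1/5}\rceil$. For all sufficiently small $q$, the extended game on the complete graph has a symmetric pure equilibrium with $V^*\le1.143\,q^{3/5}$. Its signal weights also form an equilibrium for the trust matrix $A=M+D$ that it induces.*

*Proof:* Put $\varepsilon=q^{1/5}$, $n=m-1$ and $\mu=\varepsilon n$, so that $\mu\to3/2$. For $w\ge1$ and $0\le y\le\varepsilon^{-2}$, let rule $(y,w)$ put weight $1-1/w$ on the agent's own belief and $\varepsilon^2y/w$ on his signal, and split the rest equally among the others.

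Suppose that agent 1 uses $(y,w)$ and that the others use $(\bar y,\bar w)\in B=[0.515,0.516]\times[1,1+\iota]$. The small constant $\iota>0$ is fixed in Step 2. Write
$$a=\frac{\varepsilon^2y}w,\quad v=\frac{1-\varepsilon^2y}w,\quad\alpha=\frac{\varepsilon^2\bar y}{\bar w},\quad b=\frac{1-\varepsilon^2\bar y}{n\bar w},\quad\gamma=\alpha+b.$$

*Step 1: The cost of agent 1.* Let $f$ and $\zeta$ be the average error and the average observation noise of the other agents. Then
$$\begin{aligned}e_1(k+1)&=(1-a-v)e_1(k)+vf(k)+a\nu_1(k)-\nu(k),\\ f(k+1)&=be_1(k)+(1-\gamma)f(k)+\alpha\zeta(k)-\nu(k).\end{aligned}$$
Splitting $v$ unequally would add an input made of the differences $e_j-f$, $j\ge2$. These obey a stable recursion driven only by $\nu_j-\zeta$, which is uncorrelated with $\nu_1$, $\zeta$ and $\nu$. Unequal splitting therefore cannot lower $V_1$. Choosing $v=0$ costs $(a^2+q)/(a(2-a))\ge\sqrt q$, which is much larger than $\varepsilon^3$. It suffices to consider rules $(y,w)$ with $v>0$.

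The system has characteristic polynomial $\Delta(z)=(z-1)^2+\sigma(z-1)+\delta$, where $\sigma=a+v+\gamma$ and $\delta=a\gamma+v\alpha$. The spectral density of $e_1$ is $K(z)/|\Delta(z)|^2$, with
$$K(z)=a^2|z-1+\gamma|^2+v^2\alpha^2/n+q|z-1+\gamma+v|^2.$$
On the unit circle, $4K(z)=K(1)|z+1|^2+K(-1)|z-1|^2$. By the Yule–Walker equations, the mean of $|z\pm1|^2/|\Delta(z)|^2$ over the circle is $2/((\sigma-\delta)\Delta(\pm1))$. Hence
$$V_1=\frac1{2(\sigma-\delta)}\Big[\frac{K(1)}\delta+\frac{K(-1)}{4-2\sigma+\delta}\Big]. \tag{12}$$
All denominators are positive by stability.

Set $X=a\gamma/(v\alpha)$, $Y=\gamma/v$, $\ell=\bar w/(2\bar y)$ and $\kappa=\bar y/(2\mu\bar w)$. Then
$$V_1\ge\frac{K(1)}{2\sigma\delta}=\varepsilon^3\,\frac{\mu\kappa X^2/\varepsilon+\kappa+\ell(1+Y)^2}{(1+X)(1+Y+\alpha X/\gamma)}. \tag{13}$$
For bounded $(y,w)$ we have $\sigma=1/w+O(\varepsilon)$, $\delta=O(\varepsilon^2)$, $K(-1)=4a^2+O(\varepsilon^5)$, and
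$$X=\frac{\varepsilon y}{\mu\bar y}+O(\varepsilon^2),\qquad Y=\frac{\varepsilon w}{\mu\bar w}+O(\varepsilon^2).$$
Substituting into (12) and (13) gives $V_1=\varepsilon^3(\ell+\kappa)+\varepsilon^4\Psi_\varepsilon$, where
$$\Psi_\varepsilon(y,w)=\frac{y^2}{2w-1}+\frac1\mu\Big[\kappa\frac{y^2}{\bar y^2}-(\ell+\kappa)\frac y{\bar y}+(\ell-\kappa)\frac w{\bar w}\Big]+O(\varepsilon). \tag{14}$$
The function $\Psi_\varepsilon$ is rational in $(\varepsilon,\mu,y,w,\bar y,\bar w)$ and regular at $\varepsilon=0$. The expansion may therefore be differentiated, uniformly for bounded $(y,w)$.

*Step 2: A candidate equilibrium.* At $(y,w)=(\bar y,\bar w)$,
$$y\,\partial_y\Psi_\varepsilon=\frac{2y^2}{2w-1}-\frac{\ell-\kappa}\mu+O(\varepsilon),$$
$$y\,\partial_y\Psi_\varepsilon+w\,\partial_w\Psi_\varepsilon=\frac{2y^2(w-1)}{(2w-1)^2}+O(\varepsilon). \tag{15}$$
For $w=1$, the first expression tends to $(18y^3+2y^2-3)/(9y)$. Its only positive zero $y_0$ lies in $(0.515,0.516)$. Fix $\iota$ so that, for small $\varepsilon$, the expression is negative on the face $y=0.515$ of $B$ and positive on the face $y=0.516$.

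Consider the map on $B$ that subtracts this gradient of $\Psi_\varepsilon$ and projects back onto $B$. By Brouwer's theorem it has a fixed point $(\bar y,\bar w)$. The signs on the two faces force $\partial_y\Psi_\varepsilon=0$ there.

If $\bar w=1$, then $\partial_w\Psi_\varepsilon\ge0$. If $\bar w>1$, then $\partial_w\Psi_\varepsilon\le0$, and (15) gives $\bar w=1+O(\varepsilon)$. In that case $\bar w$ is interior, so $\partial_w\Psi_\varepsilon=0$. Either way, $(\bar y,\bar w)$ satisfies agent 1's first-order conditions under the constraint $w\ge1$, and it tends to $(y_0,1)$.

*Step 3: Global optimality.* Consider any rule that costs agent 1 no more than $(\bar y,\bar w)$ does. We have $\gamma\asymp\varepsilon$ and $\alpha/\gamma=O(\varepsilon)$. So (13) gives, for a constant $C$,
$$\mu\kappa X^2/\varepsilon+\kappa+\ell(1+Y)^2\le(\ell+\kappa+C\varepsilon)(1+X)(1+Y+C\varepsilon X).$$
Subtract $(\ell+\kappa)(1+Y)$ from both sides and use $\ell-\kappa\ge1/2$. For another constant $C_1$,
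$$X^2/\varepsilon+Y+Y^2\le C_1\big[\varepsilon(1+Y)+X(1+Y)+\varepsilon X^2\big].$$
Since $C_1X(1+Y)\le X^2/(2\varepsilon)+C_1^2\varepsilon(1+Y)^2/2$, it follows that $X,Y=O(\varepsilon)$. Hence $w\le Y/\gamma$ and $y\le\alpha X/(\gamma\varepsilon^2)$ are bounded, and (14) applies.

The limit of (14) is convex in $(y,w)$. At $(y_0,1)$ its gradient vanishes and its Hessian is positive definite, so this point is its only minimizer. For small $\varepsilon$, all the rules under consideration therefore lie in a fixed small ball about $(y_0,1)$ on which $\Psi_\varepsilon$ is convex. By the first-order conditions, none of them is better than $(\bar y,\bar w)$.

The candidate is thus an equilibrium, and $V^*/q^{3/5}\to1/(2y_0)+y_0/3<1.143$. The last claim holds because every deviation in the signal weight game is available in the extended game. ■

## IV. Conclusions

When agents with equally precise signals choose their own constant weights, the best attainable order of the largest error is $q^{3/5}$. This lies strictly between what they achieve alone and what a planner can achieve. Networks of small groups or rings can reach or nearly reach it, because they return each agent's information to him. With fixed trust weights and self-weights bounded away from zero, a large complete network gains only a constant factor over isolation.

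Several questions remain open. We have located the best asymptotic constant only within $[1,1.143]$. Our lower bounds concern the largest error and the influence-weighted average, and they do not exclude that an agent of negligible influence does better. We have also not shown that equilibria are unique or that adaptive play finds them.

## References

[1] D. Acemoglu, A. Nedić, and A. Ozdaglar, *Convergence of rule-of-thumb learning rules in social networks*, Proceedings of IEEE CDC, 2008, 1714–1720.

[2] A. Banerjee and O. Compte, *Consensus and disagreement: Information aggregation under (not so) naive learning*, arXiv:2311.08256, 2023.

[3] R. Carli, A. Chiuso, L. Schenato, and S. Zampieri, *Distributed Kalman filtering based on consensus strategies*, IEEE Journal on Selected Areas in Communications **26** (2008), 622–633.

[4] G. Como, F. Fagnani, and A. Proskurnikov, *Wisdom of crowds through myopic self-confidence adaptation*, arXiv:2506.18195, 2025.

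[5] K. Dasaratha, B. Golub, and N. Hak, *Learning from neighbours about a changing state*, Review of Economic Studies **90** (2023); arXiv:1801.02042.

[6] R. Frongillo, G. Schoenebeck, and O. Tamuz, *Social learning in a changing world*, Internet and Network Economics, Springer, 2011, 146–157.

[7] W. Huang, P. Strack, and O. Tamuz, *Learning in repeated interactions on networks*, Econometrica **92** (2024), 1–27.

[8] A. B. Kao and I. D. Couzin, *Decision accuracy in complex environments is often maximized by small group sizes*, Proceedings of the Royal Society B **281** (2014), 20133305.

[9] G. F. Lawler and V. Limic, *Random walk: A modern introduction*, Cambridge University Press, 2010.

[10] J. B. Rosen, *Existence and uniqueness of equilibrium points for concave n-person games*, Econometrica **33** (1965), 520–534.

[11] S. Shahrampour, A. Rakhlin, and A. Jadbabaie, *Online learning of dynamic parameters in social networks*, Advances in Neural Information Processing Systems, 2013; arXiv:1310.0432.

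[12] X. Vives, *Learning from others: A welfare analysis*, Games and Economic Behavior **20** (1997), 177–200.

[13] K. J. S. Zollman, *The communication structure of epistemic communities*, Philosophy of Science **74** (2007), 574–587.
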